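# Convergence of Factor Relaxation with Latent Coupling through Column Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (OT) replaces a large transport plan by a product of small factors. Halmos, Liu, Gold and Raphael introduced the algorithm FRLC to compute such factors, and gave an $O(1/N)$ stationary convergence bound when the penalty $\tau$ on the inner marginals is sufficiently large. We give a short proof of this bound. The objective is trilinear in the latent coupling and the normalized columns of the two outer factors, so one iteration can be expanded exactly. Pinsker's inequality and a cut argument control the terms of the expansion. The proof needs no Lipschitz estimate for the gradient and no lower bound on the inner marginals, and it allows every step size up to $1/\|C\|_\infty$. It gives an explicit threshold for $\tau$ whenever the initial optimality gap is positive. When the gap is zero, a $2\times2$ example shows that the original bound fails for every finite $\tau$.

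## 1 Introduction

Optimal transport compares two probability vectors by finding a cheapest coupling between them. Storing this coupling takes quadratic space, which has motivated OT problems with a rank constraint. Forrow et al. [1] routed the transport through a small set of hubs. Scetbon, Cuturi and Peyré [2] minimized general costs over such factored couplings by mirror descent. Lin, Azabou and Dyer [3] used two sets of hubs joined by a latent coupling. Halmos et al. [4] built the algorithm *Factor Relaxation with Latent Coupling* (FRLC) on this last factorization.

These problems are non-convex, and the usual guarantee, following Ghadimi, Lan and Zhang [5], is that one of the first $N$ steps is short. The analysis in [2] derives such a guarantee from smoothness of the objective, which requires a floor $\delta>0$ on the inner marginal. Recent analyses of related algorithms also use a floor [6, 7].

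The guarantee for FRLC is [4, Proposition 3.4], and we know of no proof other than the original. That proof has three parts:

1. A convergence theorem for coordinate mirror descent on a product of convex sets, built on lemmas from [5] and [8].
2. A floor $\delta$, obtained for large $\tau$ by appeal to results on unbalanced Sinkhorn iterations [9].
3. Several pages of estimates giving block smoothness constants polynomial in $\|C\|_F,n,m,r,1/\delta$.

It also leaves one point open. The feasible set of FRLC is not a product, because the constraint on the latent coupling moves with the inner marginals.

**Contributions.** We replace these three parts by two elementary lemmas. The first expands the update of the outer factors exactly, and the second accounts for the moving constraint. Together they give the bound of [4] for all sufficiently large $\tau$, with a step size independent of $n,m,r,\delta$ (Proposition 3.2). We exclude the case of zero optimality gap, in which the bound is false (Section 4). The whole proof is in Appendix A. For completeness, Appendix B gives short proofs of the product-set theorem and the smoothness estimate of [4], although our argument uses neither.

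## 2 Background

**Low-rank OT.** Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be probability vectors. After deleting points of zero mass, we may assume that both are positive. Let $C\in\mathbb R_+^{n\times m}$ be the cost matrix, and put
$$c:=\|C\|_\infty=\max_{i,i'}C_{ii'}.$$
Write $\Pi_{g,h}$ for the set of nonnegative matrices with row sums $g$ and column sums $h$. A triple $x=(Q,R,T)$ is *feasible* if
$$Q\in\Pi_{a,g},\qquad R\in\Pi_{b,h},\qquad T\in\Pi_{g,h}$$
for some positive probability vectors $g,h\in\mathbb R^r$, called the *inner marginals*. The objective is
$$F(Q,R,T)=\big\langle C,\;Q\,\mathrm{diag}(1/Q^{\mathrm T}\mathbf 1)\,T\,\mathrm{diag}(1/R^{\mathrm T}\mathbf 1)\,R^{\mathrm T}\big\rangle .$$
Let $F^*$ be its infimum over feasible triples. The results of Section 3 also hold with any smaller number in place of $F^*$.

**Relative entropy.** For probability vectors or matrices, put $\mathrm{KL}(X\|Y)=\langle X,\log(X/Y)\rangle$ and
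$$J(X,Y):=\mathrm{KL}(X\|Y)+\mathrm{KL}(Y\|X)=\langle Y-X,\log(Y/X)\rangle .$$
We use the inequalities
$$\mathrm{KL}(X\|Y)\ \ge\ \tfrac12\|X-Y\|_1^2\ \ge\ \|X-Y\|_F^2, \tag{1}$$
where $\|\cdot\|_1$ is the entrywise norm. The first is Pinsker's inequality. The second holds because the entries of $X-Y$ sum to zero, so each has absolute value at most $\frac12\|X-Y\|_1$.

**The FRLC iteration.** Fix a step size $\gamma>0$ and a penalty $\tau>0$. Given a positive feasible triple $x=(Q,R,T)$, FRLC computes $x'=(Q',R',T')$ by
$$
\begin{aligned}
Q'&=\operatorname*{arg\,min}_{X\ge0,\;X\mathbf 1=a}\ \langle\nabla_QF(x),X\rangle+\tfrac1\gamma\mathrm{KL}(X\|Q)+\tau\,\mathrm{KL}(X^{\mathrm T}\mathbf 1\|g),\\
R'&=\operatorname*{arg\,min}_{X\ge0,\;X\mathbf 1=b}\ \langle\nabla_RF(x),X\rangle+\tfrac1\gamma\mathrm{KL}(X\|R)+\tau\,\mathrm{KL}(X^{\mathrm T}\mathbf 1\|h),\\
T'&=\operatorname*{arg\,min}_{X\in\Pi_{g',h'}}\ \langle M,X\rangle+\tfrac1\gamma\mathrm{KL}(X\|T).
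\end{aligned}
$$
Here $g',h'$ are the column sums of $Q',R'$, and $M=\nabla_TF(Q',R',T)$. The first two updates form the *factor relaxation* step.

Each problem is strictly convex on a polytope containing a positive point. Since $t\log t$ has slope $-\infty$ at $0$, each minimizer is positive. Thus $x'$ is again positive and feasible. With $G=\nabla_QF(x)$, there are Lagrange multipliers $\lambda,u,v$ such that
$$\log(Q'_{ij}/Q_{ij})+\gamma\tau\log(g'_j/g_j)=-\gamma G_{ij}+\lambda_i, \tag{2}$$
$$\log(T'_{jl}/T_{jl})=-\gamma M_{jl}+u_j-v_l. \tag{3}$$

**Convergence criterion.** Let $x_0,x_1,\dots$ be the iterates from a positive feasible $x_0$, such as the random initialization of [4]. The criterion of [4] is
$$\Delta_k:=\frac1{\gamma^2}\Big(\|Q_{k+1}-Q_k\|_F^2+\|R_{k+1}-R_k\|_F^2+\|T_{k+1}-T_k\|_F^2\Big).$$

## 3 Convergence of the FRLC algorithm

### 3.1 Normalized columns

Let $q_j=Q_{\cdot j}/g_j$ and $s_l=R_{\cdot l}/h_l$ be the columns of $Q$ and $R$, normalized to be probability vectors. Then
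$$F(Q,R,T)=\sum_{j,l}T_{jl}\,q_j^{\mathrm T}Cs_l, \tag{4}$$
whatever the marginals of $T$ are. Differentiating $q_j=Q_{\cdot j}/\langle\mathbf 1,Q_{\cdot j}\rangle$ gives
$$G_{\cdot j}=w_j-\langle w_j,q_j\rangle\mathbf 1,\qquad\text{where}\quad w_j:=\sum_l\frac{T_{jl}}{g_j}\,Cs_l. \tag{5}$$
At a feasible triple the weights $T_{jl}/g_j$ sum to one over $l$. Hence $w_j\in[0,c]^n$, however small $g_j$ is. This is why no floor is needed.

### 3.2 Descent and stationary convergence

Define the *drift* of an iteration by $\eta:=\|g'-g\|_1+\|h'-h\|_1$, and write $\eta_k$ for the drift from $x_k$ to $x_{k+1}$. The objective decreases up to an error proportional to the drift.

**Proposition 3.1.** *If $\gamma c\le1$, then for every $\tau>0$ and $k\ge0$,*
$$\frac{3\gamma}2\,\Delta_k\le F(x_k)-F(x_{k+1})+\frac{5r}{\gamma}\,\eta_k
\qquad\text{and}\qquad \eta_k\le2\sqrt{c/\tau}. \tag{6}$$

Summing over $k$ gives the main result. We state it in the notation of [4], where $\alpha$ is a Euclidean strong convexity modulus of the negative entropy. On the probability simplex, the possible moduli are $0<\alpha\le2$.

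**Proposition 3.2 (Convergence of FRLC).** *Let $0<\alpha\le2$, let $L>0$ satisfy $L\ge\alpha c$, and take $\gamma=\alpha/L$. Suppose that $D^2:=(F(x_0)-F^*)/L$ is positive. Then for every $N\ge1$ and every $\tau\ge c\,\big(20rN/(\alpha D^2)\big)^2$,*
$$\sum_{k=0}^{N-1}\Delta_k\le\frac{D^2L^2}{\alpha},
\qquad\text{and hence}\qquad
\min_{0\le k<N}\Delta_k\le\frac{2D^2L^2}{N\alpha^2}. \tag{7}$$

Both propositions are proved in Appendix A.

**The constant $L$ and the range of $k$.** Every $L\ge2\|C\|_\infty$ is admissible. This includes the polynomial constant of [4] for $r\ge2$; for $r=1$ the iterates do not move. The statement in [4] prints the range $1\le k\le N-1$, although its proof averages over $N$ steps, as (7) does. For $N\ge2$ and the usual modulus $\alpha=1$, or any smaller one, our bound on the sum also covers the printed range, since $N\alpha\le2(N-1)$.

**The condition on $\tau$.** In [4] this condition enters through Proposition E.5. There $\tau$ is taken large enough that each inner marginal moves by less than $(1/r-\delta)/N$ in Euclidean norm at each step. Under that hypothesis alone, $\sum_{k<N}\eta_k\le2/\sqrt r$, and summing (6) gives
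$$\min_{0\le k<N}\Delta_k\le\frac{2\,(D^2+4\sqrt r)\,L^2}{N\alpha^2}\qquad\text{for every }D\ge0. \tag{8}$$
The next section shows that one must either keep an additive term, as in (8), or let the threshold for $\tau$ depend on $D$, as in Proposition 3.2.

## 4 An example with zero optimality gap

Take $n=m=r=2$, $a=b=(\frac12,\frac12)$, and
$$C=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad Q_0=R_0=T_0=\frac16\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Every feasible triple has cost $\frac12$, so $D=0$. By (5), $G_{ij}=\mathbb 1[i=1]-(q_j)_1$.

Equation (2) now shows that $Q'$ is obtained from $Q$ by positive row and column scalings. Hence every $Q_k$ is invertible. If $Q'=Q$, then (2) forces $G_{ij}$ to be independent of $j$, so $q_1=q_2$ and $Q$ is singular. Therefore $\Delta_k>0$ for all $k$, for every $\gamma>0$ and every finite $\tau$, whereas the bound in (7) is zero. By (6), this run satisfies the drift hypothesis of [4] once $\tau$ is large.

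The failure persists for small positive gaps. Fix $\gamma,\tau,N$ and raise $C_{11}$ to $1+\varepsilon$. The gap $F(x_0)-F^*$ then lies in $(0,\varepsilon]$. The first $N$ iterates depend continuously on $C$, so $\min_{k<N}\Delta_k$ has a positive limit as $\varepsilon\to0$, while the bound in (7) tends to zero.

## 5 Discussion

Table 1 compares the analyses.

| Analysis | Algorithm | Floor on inner marginals | Inverse step size |
|---|---|---|---|
| Scetbon et al. [2] | Mirror descent on factored couplings | Imposed as a constraint | $O(\lVert C\rVert_2/\delta^3)$ |
| Halmos et al. [4] | FRLC | Obtained from large $\tau$ | $\mathrm{poly}(\lVert C\rVert_F,n,m,r,1/\delta)$ |
| This work | FRLC | Not used | $\lVert C\rVert_\infty$ |

*Table 1: Convergence analyses for low-rank OT.*

Like the guarantee in [4], ours concerns the balanced Wasserstein objective with a constant step size and exact mirror steps. The threshold for $\tau$ grows like $N^2$, and we have not optimized it. Since a large $\tau$ nearly freezes the inner marginals, a small $\Delta_k$ does not certify that they are well chosen.

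## 6 Conclusion

The convergence bound for FRLC follows from an exact expansion in normalized columns and a stability estimate for matrix scaling. The argument removes the dependence of the step size on the dimensions and on a floor, and it accounts for the moving constraint on the latent coupling.

## References

[1] A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. AISTATS, 2019.

[2] M. Scetbon, M. Cuturi, G. Peyré. Low-rank Sinkhorn factorization. ICML, 2021. arXiv:2103.04737.

[3] C.-H. Lin, M. Azabou, E. Dyer. Making transport more robust and interpretable by moving data through a small number of anchor points. ICML, 2021.

[4] P. Halmos, X. Liu, J. Gold, B. J. Raphael. Low-rank optimal transport through factor relaxation with latent coupling. NeurIPS, 2024. arXiv:2411.10555.

[5] S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.* 155, 2016.

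[6] H. Schmidt, P. Halmos, B. Raphael. Transport clustering: solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.

[7] J. Clément-Cottuz, G. Gasso, M. Bérar. Low-rank tensor representations for efficient multimarginal optimal transport. arXiv:2611.30376, 2026.

[8] A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.* 23, 2013.

[9] K. Pham, K. Le, N. Ho, T. Pham, H. Bui. On unbalanced optimal transport: an analysis of Sinkhorn algorithm. ICML, 2020.

[10] H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42, 2017.

[11] R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[12] G. Deligiannidis, V. De Bortoli, A. Doucet. Quantitative uniform stability of the iterative proportional fitting procedure. arXiv:2108.08129, 2021.

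[13] D. Duan, H. Lyu, W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461, 2026.

## A Proof of convergence

### A.1 The factor relaxation step

Measuring descent by the symmetrized divergence $J$ follows [2]. Bounding a remainder by a Bregman divergence is the idea of relative smoothness [10].

**Lemma A.1.** *One has $\eta\le2\sqrt{c/\tau}$. If $\gamma c\le1$, then also*
$$F(Q',R',T)-F(Q,R,T)\le-\frac3{2\gamma}\Big(\|Q'-Q\|_F^2+\|R'-R\|_F^2\Big)+c\,\eta .$$

*Proof.* Put $d_j=q'_j-q_j$ and $e_l=s'_l-s_l$. By (4), the left-hand side equals
$$\sum_{j,l}T_{jl}\,d_j^{\mathrm T}Cs_l+\sum_{j,l}T_{jl}\,q_j^{\mathrm T}Ce_l+\sum_{j,l}T_{jl}\,d_j^{\mathrm T}Ce_l. \tag{9}$$

Take the inner product of (2) with $Q'-Q$, whose rows sum to zero. Using (5), we obtain
$$\tfrac1\gamma J(Q,Q')+\tau J(g,g')=-\langle G,Q'-Q\rangle=-\sum_jg'_j\langle w_j,d_j\rangle. \tag{10}$$
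Since $w_j\in[0,c]^n$, we have $|\langle w_j,d_j\rangle|\le c$. So (1) and (10) give $\tau\|g'-g\|_1^2\le c$. By (10) again, the first sum in (9) is
$$\sum_jg_j\langle w_j,d_j\rangle\le-\tfrac1\gamma J(Q,Q')+c\,\|g'-g\|_1 .$$
The symmetric statements hold for $h$, $R$ and the second sum. In particular, $\eta\le2\sqrt{c/\tau}$.

In the third sum, the entries of $d_j$ add up to zero, so we may subtract $c/2$ from every entry of $C$. By (1),
$$d_j^{\mathrm T}Ce_l\le\tfrac c2\|d_j\|_1\|e_l\|_1\le\tfrac c2\big(\mathrm{KL}(q_j\|q'_j)+\mathrm{KL}(s_l\|s'_l)\big).$$
Now use $T\in\Pi_{g,h}$ and the chain rule $\mathrm{KL}(Q\|Q')=\mathrm{KL}(g\|g')+\sum_jg_j\mathrm{KL}(q_j\|q'_j)$. As $c\le1/\gamma$, the third sum is at most $\frac1{2\gamma}\big(\mathrm{KL}(Q\|Q')+\mathrm{KL}(R\|R')\big)$.

Add the three bounds. By (1), the divergences involving $Q$ contribute
$$-\tfrac1\gamma\mathrm{KL}(Q'\|Q)-\tfrac1{2\gamma}\mathrm{KL}(Q\|Q')\le-\tfrac3{2\gamma}\|Q'-Q\|_F^2,$$
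and likewise for $R$. ∎

### A.2 The latent coupling step

Stability of matrix scaling in the marginals is studied in [12, 13], with constants that depend on the kernel. Our kernel changes at every iteration, so we use a uniform bound. Its proof adapts the classical cut argument showing that a unit electrical current sends at most one unit along any edge (see [11]).

**Lemma A.2.** *Let $A\in\Pi_{g,h}$ and $A'\in\Pi_{g',h'}$ be positive $r\times r$ probability matrices with $A'_{jl}=e^{u_j-v_l}A_{jl}$ for some $u,v\in\mathbb R^r$. Then $\|A'-A\|_1\le r\eta$, where $\eta=\|g'-g\|_1+\|h'-h\|_1$.*

*Proof.* The entry $Z_{jl}$ of $Z=A'-A$ has the sign of $u_j-v_l$. For $t\in\mathbb R$, put $\sigma_{jl}=\mathbb 1[u_j>t]-\mathbb 1[v_l>t]$. When $\sigma_{jl}\ne0$, it has this same sign. Hence
$$\sum_{\sigma_{jl}\ne0}|Z_{jl}|=\sum_{j,l}\sigma_{jl}Z_{jl}=\sum_{j:\,u_j>t}(g'_j-g_j)-\sum_{l:\,v_l>t}(h'_l-h_l)\le\frac\eta2,$$
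where the last step uses that $g'-g$ and $h'-h$ each sum to zero. Every nonzero $Z_{jl}$ appears on the left when $t=\min(u_j,v_l)$. Sum over the at most $2r$ values $t\in\{u_1,\dots,u_r,v_1,\dots,v_r\}$. ∎

### A.3 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Write $x=x_k$ and $x'=x_{k+1}$. The drift bound is part of Lemma A.1.

Let $\widehat T$ solve the problem defining $T'$, but over the old constraint set $\Pi_{g,h}$. It satisfies (3) with its own multipliers. Taking the inner product of that equation with $\widehat T-T$, whose row and column sums vanish, gives
$$\langle M,\widehat T-T\rangle=-\tfrac1\gamma J(T,\widehat T)\le-\tfrac3{2\gamma}\|\widehat T-T\|_F^2 .$$
Subtracting the two instances of (3) shows that Lemma A.2 applies to $\widehat T$ and $T'$. Thus $\|T'-\widehat T\|_1\le r\eta$.

The entries $M_{jl}=(q'_j)^{\mathrm T}Cs'_l$ lie in $[0,c]$, and $t\mapsto t^2$ is $2$-Lipschitz on $[-1,1]$. Replacing $\widehat T$ by $T'$ therefore yields
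$$F(x')-F(Q',R',T)=\langle M,T'-T\rangle\le-\tfrac3{2\gamma}\|T'-T\|_F^2+\big(c+\tfrac3\gamma\big)r\eta .$$
Add Lemma A.1 and use $c+(c+3/\gamma)r\le5r/\gamma$. ∎

*Proof of Proposition 3.2.* We have $\gamma c\le1$. Sum (6) over $0\le k<N$ and use $F(x_N)\ge F^*$:
$$\frac{3\gamma}2\sum_{k<N}\Delta_k\le D^2L+\frac{10rN}{\gamma}\sqrt{\frac c\tau}\le D^2L+\frac{\alpha D^2}{2\gamma}=\frac32D^2L .$$
Thus $\sum_{k<N}\Delta_k\le D^2L^2/\alpha$. The minimum is at most the average, and $1/\alpha\le2/\alpha^2$. ∎

## B The two auxiliary results of Halmos et al.

Nothing in this appendix is used above.

### B.1 Coordinate mirror descent on a product

Let $\mathcal X=\prod_{i=1}^p\mathcal X_i$ be a product of closed convex sets, and let $\Phi(x)=f(x)+\sum_i\rho_i(x(i))$ have finite infimum $\Phi^*$ on $\mathcal X$. Assume that each $\rho_i$ is convex, that $f$ is $C^1$, and that each $\nabla_if$ is $L$-Lipschitz in block $i$. Let $V_i$ be the Bregman divergence of a differentiable $\alpha$-strongly convex function on $\mathcal X_i$.

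One sweep $x_k\mapsto x_{k+1}$ updates the blocks in turn. At the current point $x$, block $i$ is replaced by the minimizer over $\mathcal X_i$ of
$$\psi(z)=\langle\nabla_if(x),z-x(i)\rangle+\tfrac1\gamma V_i(z,x(i))+\rho_i(z)-\rho_i(x(i)).$$

**Proposition B.1 ([4, Proposition 3.3]).** *With $\gamma=\alpha/L$ and $D^2=(\Phi(x_0)-\Phi^*)/L$,*
$$\min_{0\le k<N}\gamma^{-2}\|x_{k+1}-x_k\|^2\le\frac{2D^2L^2}{N\alpha^2}.$$

*Proof.* This is the standard sufficient-decrease argument (compare [5, 8]). Let $x\mapsto y$ be one block update. The first-order Taylor remainder of $f$ is at most $\frac L2\|y-x\|^2\le\frac1\gamma V_i(y(i),x(i))$, so $\Phi(y)-\Phi(x)\le\psi(y(i))$. The function $\psi$ is $L$-strongly convex, vanishes at $x(i)$, and is minimized at $y(i)$. Hence $\psi(y(i))\le-\frac L2\|y-x\|^2$. Summing over blocks and sweeps gives $\sum_{k<N}\|x_{k+1}-x_k\|^2\le2D^2$. ∎

### B.2 Block smoothness

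As in [7], we bound second derivatives.

**Proposition B.2 (cf. [4, Proposition E.5]).** *Let $Q,R,T$ range over probability matrices, with all column sums of $Q$ and $R$ at least $\delta$. Then $F$ has block smoothness constants $L_Q=2nc/\delta^2$, $L_R=2mc/\delta^2$ and $L_T=0$.*

*Proof.* By (4), $F=\sum_j\phi_j(Q_{\cdot j})$, where $\phi_j(y)=\langle z_j,y\rangle/\langle\mathbf 1,y\rangle$ and $z_j=\sum_lT_{jl}Cs_l\in[0,c]^n$. Since $\phi_j(y)\in[0,c]$,
$$|\partial_i\partial_{i'}\phi_j(y)|=\frac{|2\phi_j(y)-(z_j)_i-(z_j)_{i'}|}{\langle\mathbf 1,y\rangle^2}\le\frac{2c}{\delta^2}.$$
The Hessian in $Q$ is block diagonal with $n\times n$ blocks, so its operator norm is at most $2nc/\delta^2$ throughout this convex domain. The case of $R$ is symmetric, and $F$ is linear in $T$. ∎
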